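\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[1]{\langle{#1}\rangle}
\newcommand{\DY}{\mathrm{DY}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Hybrid Riemannian Conjugate Gradient Methods with Variable Preconditioning: Sharp Conditions for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the global convergence theorem of Sakai and Iiduka for hybrid Riemannian conjugate gradient methods to preconditioners that may change arbitrarily at every iteration.
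Under the strong Wolfe conditions, both of their hybrids of the Hestenes-Stiefel and Dai-Yuan methods converge if the condition numbers of the preconditioners are bounded by a nondecreasing sequence $\kappa_k$ with $\sum_k 1/(k\kappa_k)=\infty$. This growth condition is sharp.
In contrast, the Dai-Yuan method can fail with condition numbers arbitrarily close to one.
We also determine exactly which continuous hybridization rules converge for all uniformly conditioned preconditioners, under the strong Wolfe conditions and under the Wolfe conditions.
\end{abstract}

\section{Introduction}
This paper concerns the global convergence of nonlinear conjugate gradient methods. In Euclidean space, the method of Hestenes and Stiefel (HS) \cite{hs} is efficient in practice, while that of Dai and Yuan (DY) \cite{dy1999} converges under the Wolfe conditions. In \cite{dy2001}, Dai and Yuan proved convergence whenever the ratio of the parameter $\beta_k$ to the DY parameter stays in a certain interval $[-\sigma,1]$, and showed that convergence can fail outside it. By truncating the HS parameter, they obtained two convergent hybrid methods.

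On Riemannian manifolds, conjugate gradient methods are built from a retraction and a vector transport \cite{absil}. Ring and Wirth \cite{ring} analyzed the Fletcher-Reeves method for transports that do not lengthen the search direction. Sato and Iwai \cite{satoiwai} enforced this property by scaling, and Sato \cite{sato2016} treated the DY method in the same way. Sakai and Iiduka \cite[Theorem 3.2]{si2020} proved convergence for the whole interval $[-\sigma,1]$ under the strong Wolfe conditions, and later studied sufficient descent \cite{si2021}. Sato \cite{sato2022} gave a framework that admits more general transports and covers the nonnegative HS-DY hybrid under Wolfe-type conditions. In all of these theorems, the new search direction is formed from the gradient itself.

In applications, the gradient $g_k$ is often replaced by a preconditioned gradient $z_k=P_kg_k$. If $P_k$ is a smooth function of the current point, it can be absorbed into the metric \cite{mishra}, provided that the scaling is then computed in that metric. This is not possible for quasi-Newton updates, occasional refactorizations, or inexact inner solves. For linear systems, it is known that HS-type formulas tolerate such preconditioners \cite{golubye,notay}, whereas the standard formula has been observed to stall \cite{bdk}. For nonlinear problems in Euclidean space, Hager and Zhang \cite{hz2013} and Caliciotti, Fasano, and Roma \cite{cfr} analyzed other choices of $\beta_k$ with variable preconditioners. The usual tool for HS-type methods is the argument of Gilbert and Nocedal \cite{gn}, in which a nonconvergent sequence is shown to follow a nearly straight line out of a bounded sublevel set. That argument gives no contradiction on a compact manifold. We know of no convergence theorem for the Riemannian hybrid methods with general variable preconditioners.

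In this paper, we prove such a theorem (Theorem \ref{thm:main}) and show that its conditions are sharp. For $z_k=g_k$, it gives \cite[Theorem 3.2]{si2020} with the Wolfe conditions in place of the strong Wolfe conditions; this special case needs only a small change in the known proof. The main contributions concern $z_k\neq g_k$.
\begin{itemize}
\item Both hybrid methods converge under the strong Wolfe conditions if the condition numbers have a nondecreasing bound $\kappa_k$ with $\sum_k1/(k\kappa_k)=\infty$, for example $\kappa_k=O(\log k)$. No relation between successive preconditioners is required. The growth condition cannot be weakened (Theorem \ref{thm:growth}).
\item We characterize the continuous hybridization rules that converge for all uniformly conditioned preconditioners (Theorem \ref{thm:rules}). In particular, the two hybrids then need the strong Wolfe conditions.
\item The condition of \cite{si2020} on $\beta_k$ alone tolerates only angles between $z_k$ and $g_k$ of order about $k^{-1/2}$. We find the exact threshold (Theorem \ref{thm:DY}).
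\item The original hybrid methods need no scaling, in any metric on a compact manifold, if the transport is nonexpansive in some metric (Corollary \ref{cor:unscaled}).
\end{itemize}

Section \ref{sec:RCG} fixes the notation and assumptions. Section \ref{sec:main} describes the preconditioned methods and proves their convergence. Section \ref{sec:sharp} proves the sharpness results, and Section \ref{sec:conclude} lists some remaining questions.

\section{Riemannian Conjugate Gradient Methods}\label{sec:RCG}
Let $M$ be a finite-dimensional Riemannian manifold. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and norm on each tangent space $T_xM$, omitting the base point.

\begin{problem}
Given a smooth function $f:M\to\real$ with $f_*:=\inf_Mf>-\infty$, minimize $f(x)$ subject to $x\in M$.
\end{problem}

\begin{definition}[Retraction and vector transport \cite{absil}]
A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. A vector transport is a family of linear maps $\mathcal{T}_\eta:T_xM\to T_{R_x(\eta)}M$, $\eta\in T_xM$, that depends smoothly on $(x,\eta)$ and satisfies $\mathcal{T}_0=\mathrm{id}$.
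\end{definition}

The transport used in \cite{si2020} is the differentiated retraction $\mathcal{T}^R_\eta:=\mathrm{D}R_x(\eta)$. We allow any vector transport $\mathcal{T}$. The iterates are
\begin{align}\label{eq:update}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \alpha_k>0 .
\end{align}
We put $g_k:=\grad f(x_k)$ and assume throughout that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point. The vector $\eta_k$ is a descent direction if $\ip{g_k,\eta_k}<0$. For fixed $0<c_1<c_2<1$, the Wolfe conditions are
\begin{align}
f(x_{k+1})&\le f(x_k)+c_1\alpha_k\ip{g_k,\eta_k},\label{eq:armijo}\\
\ip{g_{k+1},\mathcal{T}_{\alpha_k\eta_k}(\eta_k)}&\ge c_2\ip{g_k,\eta_k},\label{eq:wolfe}
\end{align}
and the strong Wolfe conditions are \eqref{eq:armijo} and
\begin{align}\label{eq:swolfe}
|\ip{g_{k+1},\mathcal{T}_{\alpha_k\eta_k}(\eta_k)}|\le c_2|\ip{g_k,\eta_k}|.
\end{align}
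For $\mathcal{T}=\mathcal{T}^R$, such step sizes exist along every descent direction \cite[Proposition 2.1]{satoiwai}. For other transports, their existence is a hypothesis.

Following \cite{satoiwai,sato2022}, the previous direction is carried to $x_k$ as
\begin{align}\label{eq:scaled}
v_k:=\nu_k\mathcal{T}_{\alpha_{k-1}\eta_{k-1}}(\eta_{k-1}),
\end{align}
where $\nu_k\in(0,1]$ is chosen so that $\norm{v_k}\le\norm{\eta_{k-1}}$. The HS formula also needs the difference of gradients
\begin{align*}
y_{k-1}:=g_k-\mathcal{S}_{\alpha_{k-1}\eta_{k-1}}(g_{k-1}),
\end{align*}
where $\mathcal{S}_\eta:T_xM\to T_{R_x(\eta)}M$ is a given family of maps. Typical choices are a vector transport and the scaled transport $\xi\mapsto\min\{1,\norm{\xi}/\norm{\mathcal{T}_\eta(\xi)}\}\mathcal{T}_\eta(\xi)$. Let $\Omega:=\{x\in M:f(x)\le f(x_0)\}$.

\begin{assumption}\label{as:1}
There is $L>0$ such that, for all $x\in\Omega$, all unit vectors $\eta\in T_xM$, and all $t\ge0$,
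\begin{align*}
|\ip{\grad f(R_x(t\eta)),\mathcal{T}_{t\eta}(\eta)}-\ip{\grad f(x),\eta}|\le Lt .
\end{align*}
\end{assumption}

\begin{assumption}\label{as:2}
There is $L_1\ge0$ such that, whenever $x\in\Omega$ and $R_x(\eta)\in\Omega$,
\begin{align*}
\norm{\grad f(R_x(\eta))-\mathcal{S}_\eta(\grad f(x))}\le L_1\min\{1,\norm{\eta}\}.
\end{align*}
\end{assumption}

For $\mathcal{T}=\mathcal{T}^R$, Assumption \ref{as:1} is the hypothesis of \cite{si2020}, restricted to $\Omega$. Assumption \ref{as:2} will be used only in the presence of a preconditioner.

Both assumptions hold for every smooth $f$ if $M$ is compact and $\mathcal{T},\mathcal{S}$ are vector transports with bounded operator norms. Indeed, the left-hand sides are then bounded, and they are norms of smooth maps that vanish for a zero step. The scaled transport is also an admissible $\mathcal{S}$ in this case, because it is bounded and the scaling changes $\mathcal{T}_\eta(\xi)$ by $O(\norm{\eta}\norm{\xi})$ for $\norm{\eta}\le1$. In $\real^n$, with $R_x(\eta)=x+\eta$ and identity transports, both assumptions hold if $\nabla f$ is $L$-Lipschitz, since $\norm{\nabla f}^2\le2L(f(x_0)-f_*)$ on $\Omega$.

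\section{Preconditioned Hybrid Method and Its Global Convergence Analysis}\label{sec:main}
\subsection{Proposed preconditioned hybrid method}
At iteration $k$, let $z_k\in T_{x_k}M$ be any vector with $\ip{g_k,z_k}>0$, and let $\theta_k\in[0,\pi/2)$ be its angle with $g_k$. We measure the quality of the $z_k$ by a sequence $\{\kappa_k\}$ such that
\begin{align}\label{eq:angle}
\frac{1}{\cos^2\theta_k}=\frac{\norm{g_k}^2\norm{z_k}^2}{\ip{g_k,z_k}^2}\le\kappa_k,\qquad 1\le\kappa_0\le\kappa_1\le\cdots .
\end{align}
The first inequality holds if $z_k=P_kg_k$, where $P_k$ is symmetric positive definite with condition number at most $\kappa_k$. Conversely, every $z_k$ as above has the form $P_kg_k$ with condition number
\begin{align}\label{eq:cond}
\frac{1+\sin\theta_k}{1-\sin\theta_k}\le\frac{4}{\cos^2\theta_k}.
\end{align}
To see this for $t:=\tan\theta_k>0$, take orthonormal coordinates in the plane of $g_k$ and $z_k$ in which they are positive multiples of $(1,0)$ and $(1,t)$. Then use a multiple of $\bigl(\begin{smallmatrix}1&t\\ t&1+2t^2\end{smallmatrix}\bigr)\oplus I$; the first block has the eigenvalues $1/(1\pm\sin\theta_k)$.

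The search directions are
\begin{align}\label{eq:dir}
\eta_0=-z_0,\qquad \eta_k=-z_k+\beta_kv_k\quad(k\ge1),
\end{align}
and the preconditioned DY and HS parameters are
\begin{align*}
\beta_k^{\DY}:=\frac{\ip{g_k,z_k}}{\ip{g_k,v_k}-\ip{g_{k-1},\eta_{k-1}}},\qquad
\beta_k^{\HS}:=\frac{\ip{y_{k-1},z_k}}{\ip{g_k,v_k}-\ip{g_{k-1},\eta_{k-1}}}.
\end{align*}
We set
\begin{align*}
\sigma:=\frac{1-c_2}{1+c_2},\qquad r_k:=\frac{\beta_k}{\beta_k^{\DY}},\qquad
h_k:=\frac{\beta_k^{\HS}}{\beta_k^{\DY}}=\frac{\ip{y_{k-1},z_k}}{\ip{g_k,z_k}} .
\end{align*}
The two hybrid methods are given by
\begin{align}
\beta_k&=\max\{0,\min\{\beta_k^{\DY},\beta_k^{\HS}\}\},\label{eq:hybrid1}\\
\beta_k&=\max\{-\sigma\beta_k^{\DY},\min\{\beta_k^{\DY},\beta_k^{\HS}\}\}.\label{eq:hybrid2}
\end{align}
For $z_k=g_k$, these are the methods of \cite{dy2001,si2020}. The theorem of Sakai and Iiduka states that $\liminf_k\norm{g_k}=0$ if $z_k=g_k$, $\mathcal{T}=\mathcal{T}^R$, the inequality of Assumption \ref{as:1} holds on $M$, the step sizes satisfy the strong Wolfe conditions, and $-\sigma\le r_k\le1$.

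\subsection{Global convergence analysis}
For a descent direction $\eta_k$, we write
\begin{align*}
p_k:=-\ip{g_k,\eta_k},\quad W_k:=\frac{\norm{\eta_k}}{p_k},\quad s_k:=\alpha_k\norm{\eta_k},\quad \Delta_k:=f(x_k)-f(x_{k+1}).
\end{align*}
We need the two standard inequalities behind Zoutendijk's theorem (see \cite{ring}).

\begin{lemma}\label{lem:zout}
Suppose that Assumption \ref{as:1} holds, $x_k\in\Omega$, $\eta_k$ is a descent direction, and $\alpha_k$ satisfies the Wolfe conditions. Then
\begin{align}\label{eq:zout}
\Delta_k\ge\frac{c_1s_k}{W_k}\ge\frac{c_1(1-c_2)}{LW_k^2}.
\end{align}
\end{lemma}
\begin{proof}
The first inequality is \eqref{eq:armijo}. Assumption \ref{as:1} with $\eta=\eta_k/\norm{\eta_k}$ and $t=s_k$, together with \eqref{eq:wolfe}, gives $(1-c_2)/W_k\le Ls_k$, which proves the second.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
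Consider the method \eqref{eq:update}, \eqref{eq:dir}, with $z_k$ satisfying \eqref{eq:angle}. Suppose that Assumption \ref{as:1} holds, every $\alpha_k$ satisfies the Wolfe conditions, and $-\sigma\le r_k\le1$ for all $k\ge1$. Let $K:=\{k\ge1:\theta_k\ne0\}$. If $K\ne\emptyset$, suppose also that Assumption \ref{as:2} holds and that there is $\delta\in(0,1/2]$ such that, for every $k\in K$,
\begin{itemize}
\item[\rm(H1)] $|h_k|\le\delta$ implies $-\sigma+\delta\le r_k\le1-\delta$;
\item[\rm(H2)] $\alpha_{k-1}$ satisfies the strong Wolfe conditions, or $r_k\le1-\delta$.
\end{itemize}
Then every $\eta_k$ is a descent direction, and for all $N\ge1$,
\begin{align}\label{eq:rate}
\min_{0\le k\le N}\norm{g_k}^2\le 2A\,(f(x_0)-f_*)\Biggl(\sum_{k=1}^N\frac1{k\kappa_k}\Biggr)^{-1},
\end{align}
where $A$, given in \eqref{eq:A}, depends only on $c_1,c_2,\delta,L$, and $L_1$. In particular,
\begin{align}\label{eq:main}
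\sum_{k=1}^\infty\frac1{k\kappa_k}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\norm{\grad f(x_k)}=0 .
\end{align}
\end{theorem}

If $z_k=g_k$, then $K=\emptyset$ and we can take $\kappa_k=1$, so the theorem contains \cite[Theorem 3.2]{si2020}. The hybrids \eqref{eq:hybrid1} and \eqref{eq:hybrid2} satisfy $-\sigma\le r_k\le1$ and $|r_k|\le|h_k|$, and hence (H1) with $\delta=\sigma/2$. Thus, under the strong Wolfe conditions, the theorem applies to both of them for every choice of the $z_k$. Condition (H1) is a variant of Property $(*)$ of Gilbert and Nocedal \cite{gn}: a short step must damp the previous direction.

We first explain where the difficulty lies. The proofs in \cite{dy2001,si2020} use a cancellation, valid for $z_k=g_k$, to show that $W_k=O(\sqrt k)$ if the gradients stay away from zero. This contradicts Zoutendijk's condition $\sum_kW_k^{-2}<\infty$. With a preconditioner, the cancellation is lost and $W_k$ can grow linearly, which is compatible with that condition. However, by (H1), a large $W_k$ can grow at this speed only after a long step, and the first inequality in \eqref{eq:zout} then gives a larger decrease of $f$. This lets us bound the logarithmic growth of a potential, which combines $W_k^2/\kappa_k$ with the iteration count, by the decrease of $f$.

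The next lemma gives two recursions for $W_k$. Its algebra follows \cite{dy2001,si2020}. Define
\begin{align*}
\chi(r):=\frac{|r|}{1-c_2+c_2r}\qquad(-\sigma\le r\le1).
\end{align*}
The denominator is at least $1-c_2-c_2\sigma=\sigma>0$. Moreover, $\chi(r)\le1$, with equality only at $r=-\sigma$ and $r=1$.

\begin{lemma}\label{lem:rec}
Suppose that $\eta_{k-1}$ is a descent direction, $\alpha_{k-1}$ satisfies the Wolfe conditions, and $-\sigma\le r_k\le1$. Then $\eta_k$ is a descent direction, and with $b_k:=\ip{g_k,z_k}/p_k$ we have
\begin{align}
W_k&\le\chi(r_k)W_{k-1}+\frac{b_k}{\norm{g_k}\cos\theta_k},\label{eq:rec1}\\
W_k&\le\Bigl(W_{k-1}^2+\frac1{\norm{g_k}^2}\Bigr)^{1/2}+\frac{b_k\tan\theta_k}{\norm{g_k}}.\label{eq:rec2}
\end{align}
If $\alpha_{k-1}$ satisfies the strong Wolfe conditions, then $b_k\le2$. If {\rm(H2)} holds, then $b_k\le1/\delta$.
\end{lemma}
\begin{proof}
Let $l_k:=-\ip{g_k,v_k}/p_{k-1}$. By \eqref{eq:wolfe} and \eqref{eq:scaled}, $l_k\le\nu_kc_2\le c_2$. Hence the denominator $(1-l_k)p_{k-1}$ of $\beta_k^{\DY}$ is positive, and \eqref{eq:dir} gives
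\begin{align*}
p_k=\ip{g_k,z_k}+\beta_kl_kp_{k-1}=\ip{g_k,z_k}\,\frac{1-(1-r_k)l_k}{1-l_k}.
\end{align*}
Since $r_k\le1$, we have $1-(1-r_k)l_k\ge1-c_2+c_2r_k>0$. Therefore $p_k>0$, and
\begin{align*}
\xi_k:=\frac{\beta_kp_{k-1}}{p_k}=\frac{r_k}{1-(1-r_k)l_k},\qquad b_k=\frac{1-l_k}{1-(1-r_k)l_k}=1-\xi_kl_k,
\end{align*}
with $|\xi_k|\le\chi(r_k)\le1$. Dividing \eqref{eq:dir} by $p_k$, we obtain
\begin{align}\label{eq:normalized}
\frac{\eta_k}{p_k}=\xi_k\frac{v_k}{p_{k-1}}-b_k\frac{z_k}{\ip{g_k,z_k}}.
\end{align}
The triangle inequality and $\norm{v_k}\le\norm{\eta_{k-1}}$ give \eqref{eq:rec1}. Next, the vector $z_k/\ip{g_k,z_k}-g_k/\norm{g_k}^2$ has norm $\tan\theta_k/\norm{g_k}$, and
\begin{align*}
\Bigl\lVert\xi_k\frac{v_k}{p_{k-1}}-b_k\frac{g_k}{\norm{g_k}^2}\Bigr\rVert^2
=\xi_k^2\frac{\norm{v_k}^2}{p_{k-1}^2}+\frac{2\xi_kl_kb_k+b_k^2}{\norm{g_k}^2}
\le W_{k-1}^2+\frac{1-\xi_k^2l_k^2}{\norm{g_k}^2}.
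\end{align*}
Together with \eqref{eq:normalized}, this proves \eqref{eq:rec2}.

If $|l_k|\le c_2$, which is the case under \eqref{eq:swolfe}, then $b_k=1-\xi_kl_k\le2\le1/\delta$. If $l_k<-c_2$ and $r_k\le1-\delta$, then $b_k\le(1+|l_k|)/(1+\delta|l_k|)\le1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\eta_0=-z_0$ is a descent direction, Lemma \ref{lem:rec} and induction show that every $\eta_k$ is a descent direction. In particular, $x_k\in\Omega$ for all $k$. If $K=\emptyset$, set $\delta:=1/2$ and $L_1:=0$. Let
\begin{align}
\rho&:=\max\{\chi(r):-\sigma+\delta\le r\le1-\delta\}<1,\qquad B:=\frac1{\delta^2(1-\rho)},\nonumber\\
A&:=\frac{(B+2)L}{c_1(1-c_2)}+\frac{2L_1}{c_1\delta^2}.\label{eq:A}
\end{align}
Fix $N\ge1$, and define
\begin{align*}
\gamma:=\min_{0\le k\le N}\norm{g_k},\qquad U_k:=\frac{\gamma W_k}{\sqrt{\kappa_k}},\qquad d_k:=\frac{\kappa_k\Delta_{k-1}}{\gamma^2}.
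\end{align*}
From $W_0=1/(\norm{g_0}\cos\theta_0)$, we get $U_0\le1$. From \eqref{eq:zout} and $\kappa_k\ge\kappa_{k-1}$, we get
\begin{align}\label{eq:pay}
d_kU_{k-1}^2\ge\frac{c_1(1-c_2)}{L},\qquad d_kU_{k-1}\ge\frac{c_1\sqrt{\kappa_k}\,s_{k-1}}{\gamma}.
\end{align}

First, we prove that, for $1\le k\le N$,
\begin{align}\label{eq:onestep}
U_k^2\le U_{k-1}^2+B+\frac{2L_1}{c_1\delta^2}\,d_kU_{k-1}^2 .
\end{align}
If $k\notin K$, then \eqref{eq:rec2} gives $U_k^2\le U_{k-1}^2+1$, and \eqref{eq:onestep} follows. Let $k\in K$. By \eqref{eq:rec1}, \eqref{eq:angle}, and $b_k\le1/\delta$,
\begin{align}\label{eq:U}
U_k\le\chi(r_k)U_{k-1}+\frac1\delta .
\end{align}
If $|h_k|\le\delta$, then $\chi(r_k)\le\rho$ by (H1). The convexity of the square then gives
\begin{align*}
U_k^2\le\Bigl(\rho U_{k-1}+(1-\rho)\frac{1}{\delta(1-\rho)}\Bigr)^2\le\rho U_{k-1}^2+B,
\end{align*}
which implies \eqref{eq:onestep}. It remains to treat $|h_k|>\delta$. Assumption \ref{as:2} and \eqref{eq:angle} yield
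\begin{align}\label{eq:h}
|h_k|\le\frac{\sqrt{\kappa_k}\,\norm{y_{k-1}}}{\norm{g_k}}\le\frac{L_1\sqrt{\kappa_k}\,\min\{1,s_{k-1}\}}{\norm{g_k}} .
\end{align}
Hence the second inequality in \eqref{eq:pay} shows that $1\le L_1d_kU_{k-1}/(c_1\delta)$. Squaring \eqref{eq:U} and using $\chi(r_k)\le1$, we find that
\begin{align*}
U_k^2\le U_{k-1}^2+\frac1{\delta^2}+\frac2\delta U_{k-1}\le U_{k-1}^2+B+\frac{2L_1}{c_1\delta^2}\,d_kU_{k-1}^2 .
\end{align*}
This proves \eqref{eq:onestep}.

Next, we introduce the potential $E_k:=U_k^2+2k$. By \eqref{eq:onestep}, the first inequality in \eqref{eq:pay}, and \eqref{eq:A},
\begin{align*}
E_k-E_{k-1}\le Ad_kU_{k-1}^2\le Ad_kE_{k-1}\qquad(1\le k\le N).
\end{align*}
Since $E_0\le1$, it follows that $n+1\le E_n\le\exp(A\sum_{k=1}^nd_k)$ for $1\le n\le N$. As $\log(1+1/k)\ge1/(2k)$, we conclude that
\begin{align*}
S_n:=\sum_{k=1}^n\Bigl(Ad_k-\frac1{2k}\Bigr)\ge0\qquad(1\le n\le N).
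\end{align*}

Finally, $1/\kappa_k$ is nonincreasing, so summation by parts gives
\begin{align*}
\sum_{k=1}^N\frac1{\kappa_k}\Bigl(Ad_k-\frac1{2k}\Bigr)=\frac{S_N}{\kappa_N}+\sum_{n=1}^{N-1}S_n\Bigl(\frac1{\kappa_n}-\frac1{\kappa_{n+1}}\Bigr)\ge0 .
\end{align*}
Therefore,
\begin{align*}
\sum_{k=1}^N\frac1{2k\kappa_k}\le\frac A{\gamma^2}\sum_{k=1}^N\Delta_{k-1}\le\frac{A(f(x_0)-f_*)}{\gamma^2},
\end{align*}
which is \eqref{eq:rate}. Since no $g_k$ vanishes, \eqref{eq:main} follows.
\end{proof}

\subsection{Convergence without scaling}
A change of metric is a special preconditioner. Theorem \ref{thm:main} therefore also gives a new result for the unpreconditioned hybrid methods.

\begin{corollary}\label{cor:unscaled}
Let $M$ be compact. Suppose that $\norm{\mathcal{T}_\eta(\xi)}'\le\norm{\xi}'$ for all $x\in M$ and $\eta,\xi\in T_xM$, where $\norm{\cdot}'$ is the norm of some Riemannian metric. Then, for every Riemannian metric on $M$ and every smooth $f$, the methods \eqref{eq:hybrid1} and \eqref{eq:hybrid2} with $z_k=g_k$, $\mathcal{S}=\mathcal{T}$, and the unscaled vector $v_k=\mathcal{T}_{\alpha_{k-1}\eta_{k-1}}(\eta_{k-1})$ satisfy $\liminf_k\norm{g_k}=0$ under the strong Wolfe conditions.
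\end{corollary}
\begin{proof}
Write $\ip{\xi,\zeta}=\ip{G_x\xi,\zeta}'$ on $T_xM$. The gradient in the primed metric is $g_k'=G_{x_k}g_k$. Hence $z_k=G_{x_k}^{-1}g'_k$ satisfies \eqref{eq:angle} in that metric with a constant $\kappa_k$, by compactness. Use the vector transport $\mathcal{S}'_\eta:=G_{R_x(\eta)}\mathcal{T}_\eta G_x^{-1}$ to form $y'_{k-1}$. Then $\ip{g'_k,\cdot}'=\ip{g_k,\cdot}$ and $\ip{y'_{k-1},\cdot}'=\ip{y_{k-1},\cdot}$, so $\beta_k^{\DY}$, $\beta_k^{\HS}$, and the strong Wolfe conditions are unchanged. The given sequence is thus generated by the preconditioned method in the primed metric, in which $\nu_k=1$ is admissible. Both $\mathcal{T}$ and $\mathcal{S}'$ have bounded operator norms, so Assumptions \ref{as:1} and \ref{as:2} hold. Theorem \ref{thm:main} and the equivalence of the two metrics complete the proof.
\end{proof}

The hypothesis holds, with the induced metric, for the transport by orthogonal projection on any compact submanifold of $\real^n$. It also holds on the sphere for the differential of $R_x(\eta)=(x+\eta)/\norm{x+\eta}_2$, which is an orthogonal projection divided by $\norm{x+\eta}_2\ge1$. In particular, the corollary covers the example of \cite[Section 5.1]{satoiwai}, in which the unscaled Fletcher-Reeves method was observed not to converge.

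\section{Sharpness of the Convergence Conditions}\label{sec:sharp}
This section shows that the conditions in Theorem \ref{thm:main} are needed. The examples specify the vectors $z_k$. By \eqref{eq:cond}, all of them can be realized with symmetric positive-definite preconditioners. They are set in $\real^n$ or a flat torus, with $R_x(\eta)=x+\eta$, identity transports, and $\nu_k=1$.

\begin{theorem}\label{thm:growth}
Let $6\le\kappa_0\le\kappa_1\le\cdots$ and $\sum_{k\ge1}1/(k\kappa_k)<\infty$. Then there are a bounded smooth function on $\real^5$ with a Lipschitz gradient, an initial point, vectors $z_k$ satisfying \eqref{eq:angle}, and strong Wolfe step sizes for which both \eqref{eq:hybrid1} and \eqref{eq:hybrid2} give $\norm{g_k}\ge1$ for all $k$.
\end{theorem}

A \emph{hybridization rule} is a continuous function $\psi:\real\to\real$, and it defines the method $\beta_k=\psi(h_k)\beta_k^{\DY}$. The DY and HS methods correspond to $\psi(h)=1$ and $\psi(h)=h$. The methods \eqref{eq:hybrid1} and \eqref{eq:hybrid2} correspond to the projections onto $[0,1]$ and $[-\sigma,1]$. We call $\psi$ \emph{convergent} under given line search conditions if its method generates descent directions and satisfies $\liminf_k\norm{g_k}=0$ for every problem satisfying Assumptions \ref{as:1} and \ref{as:2}, all $z_k$ with $\sup_k\theta_k<\pi/2$, and all step sizes satisfying those conditions.

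\begin{theorem}\label{thm:rules}
Let $\psi$ be a hybridization rule.
\begin{itemize}
\item[\rm(i)] It is convergent under the strong Wolfe conditions if and only if $\psi(\real)\subset[-\sigma,1]$ and $-\sigma<\psi(0)<1$.
\item[\rm(ii)] It is convergent under the Wolfe conditions if and only if $\psi(\real)\subset[-\sigma,1)$ and $\psi(0)>-\sigma$.
\end{itemize}
\end{theorem}

A rule that reduces to the linear conjugate gradient method has $\psi(1)=1$. By (ii), no such rule is convergent under the Wolfe conditions alone. The last theorem describes what remains true without (H1).

\begin{theorem}\label{thm:DY}
Let $t_0>0$, $t_k\ge0$, and $C_k:=t_0+\dots+t_k$.
\begin{itemize}
\item[\rm(i)] Suppose that $\sum_kC_k^{-2}=\infty$. If Assumption \ref{as:1} and the strong Wolfe conditions hold, $-\sigma\le r_k\le1$, and $\tan\theta_k\le t_k$, then $\liminf_k\norm{g_k}=0$.
\item[\rm(ii)] Suppose that $\sum_kC_k^{-2}<\infty$, and let $f(x)=\norm{x}^2/2$ on $\real^2$ and $x_0\ne0$. There are $z_k$ with $\tan\theta_k=t_k$ for which the DY method with exact line searches gives $\inf_k\norm{g_k}>0$. These steps satisfy the strong Wolfe conditions if $c_1\le1/2$.
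\end{itemize}
\end{theorem}

For $t_k=(k+1)^{-a}$, case (i) occurs exactly when $a\ge1/2$. Every constant $t_k>0$, however small, falls under case (ii).

\subsection{The threshold for the Dai-Yuan method}
\begin{proof}[Proof of Theorem \ref{thm:DY}]
(i) Assume that $\norm{g_k}\ge\gamma>0$ for all $k$. We have $\gamma W_0\le1+t_0$, and \eqref{eq:rec2} gives $\gamma W_k\le(\gamma^2W_{k-1}^2+1)^{1/2}+2t_k$. By induction, $\gamma W_k\le\sqrt{k+1}+2C_k$. Lemma \ref{lem:zout} then implies $\sum_k\min\{(k+1)^{-1},C_k^{-2}\}<\infty$. The terms of this series are nonincreasing, so they are $o(1/k)$. Hence they equal $C_k^{-2}$ for large $k$, which contradicts the hypothesis.

(ii) Identify $\real^2$ with $\mathbb{C}$, and take $z_k:=(1+\mathrm{i}t_k)x_k$. We claim that $\eta_k=-(1+\mathrm{i}C_k)x_k$, which is true for $k=0$. If it holds for $k$, then the exact step size is $1/(1+C_k^2)$, and
\begin{align*}
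x_{k+1}=\frac{\mathrm{i}C_k}{1+C_k^2}\,\eta_k,\qquad \beta_{k+1}^{\DY}=\frac{|x_{k+1}|^2}{|x_k|^2}=\frac{C_k^2}{1+C_k^2}.
\end{align*}
Thus $\beta_{k+1}^{\DY}\eta_k=-\mathrm{i}C_kx_{k+1}$, which proves the claim for $k+1$. Consequently, $|g_k|^2=|x_k|^2\ge|x_0|^2\prod_{j\ge0}(1+C_j^{-2})^{-1}>0$.
\end{proof}

\subsection{Sequences with prescribed ratios}
In the remaining examples, we choose the iterates and gradients first and construct $f$ afterwards. This approach goes back to Powell \cite{powell}, and Mascarenhas \cite{masc} combined it with Whitney's extension theorem.

\begin{lemma}\label{lem:run}
Let $h\in\real$ and $r:=\psi(h)$. For $k\ge1$, let $l_k\le c_2$ satisfy $1-(1-r)l_k>0$, and put
\begin{align}\label{eq:data}
\xi_k:=\frac r{1-(1-r)l_k},\qquad b_k:=1-\xi_kl_k,\qquad m_k:=(h-1)b_k-\xi_k .
\end{align}
Suppose that $x_{k+1}=x_k+\alpha_k\eta_k$ with $\alpha_k>0$, that $f(x_{k+1})=f(x_k)-\alpha_k$, and that $g_k=\nabla f(x_k)$ satisfies
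\begin{align}\label{eq:three}
\ip{g_k,\eta_k}=-1,\qquad\ip{g_{k+1},\eta_k}=-l_{k+1},\qquad\ip{g_k,\eta_{k+1}}=m_{k+1}
\end{align}
for all $k\ge0$. Then the method of $\psi$ generates these sequences when $z_0:=-\eta_0$ and $z_k:=\xi_k\eta_{k-1}-\eta_k$. We have $\ip{g_k,z_k}=b_k>0$ for $k\ge1$. The step sizes satisfy the Wolfe conditions, and the strong Wolfe conditions if $|l_k|\le c_2$ for all $k$.
\end{lemma}
\begin{proof}
By \eqref{eq:three}, $\ip{g_k,z_k}=b_k=(1-l_k)/(1-(1-r)l_k)>0$ and $\ip{g_{k-1},z_k}=-\xi_k-m_k=(1-h)b_k$. Hence $h_k=h$ and $\beta_k=rb_k/(1-l_k)=\xi_k$, so \eqref{eq:dir} holds. Condition \eqref{eq:armijo} follows from $c_1<1$. Conditions \eqref{eq:wolfe} and \eqref{eq:swolfe} read $l_{k+1}\le c_2$ and $|l_{k+1}|\le c_2$.
\end{proof}

We use Whitney's theorem in the following form \cite[Chapter VI, Section 2, Theorem 4]{stein}. Let $X\subset\real^n$ be closed, and let $F:X\to\real$ and $g:X\to\real^n$ be bounded. Suppose that, for some $C$ and all $x,y\in X$,
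\begin{align*}
\norm{g(x)-g(y)}\le C\norm{x-y},\quad|F(x)-F(y)-\ip{g(y),x-y}|\le C\norm{x-y}^2 .
\end{align*}
Then $F$ has a bounded $C^1$ extension to $\real^n$ whose gradient is bounded, Lipschitz, and equal to $g$ on $X$. The extension constructed there is smooth outside $X$.

\begin{lemma}\label{lem:ext}
Let $x_{k+1}=x_k+\alpha_k\eta_k$ in $\real^n$, where $\alpha_k>0$, $\sum_k\alpha_k<\infty$, and $\norm{x_k}\to\infty$. Let $\{g_k\}$ be a bounded sequence with $\ip{g_k,\eta_k}=-1$. Suppose that, for some $C$, the lengths $s_k=\norm{x_{k+1}-x_k}$ satisfy
\begin{align}\label{eq:chord}
\norm{g_{k+1}-g_k}\le Cs_k\quad(k\ge0),\qquad\sum_{i=j}^{k-1}s_i\le C\norm{x_k-x_j}\quad(j<k).
\end{align}
Then there is a bounded smooth function $f$ with a Lipschitz gradient such that $\nabla f(x_k)=g_k$ and $f(x_{k+1})=f(x_k)-\alpha_k$.
\end{lemma}
\begin{proof}
The points $x_k$ are distinct by \eqref{eq:chord}, and they form a closed discrete set. Put $F_k:=\sum_{i\ge k}\alpha_i$. Let $j<k$ and $\ell:=\sum_{i=j}^{k-1}s_i$. Any two of $g_j,\dots,g_k$ differ by at most $C\ell$, and $F_k-F_j=\sum_{i=j}^{k-1}\ip{g_i,x_{i+1}-x_i}$. Hence
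\begin{align*}
|F_k-F_j-\ip{g,x_k-x_j}|\le C\ell^2\qquad\text{for }g\in\{g_j,g_k\}.
\end{align*}
Since $\ell\le C\norm{x_k-x_j}$, Whitney's theorem gives an extension $\tilde f$ of the data $(F_k,g_k)$.

To make it smooth at the $x_k$, choose disjoint balls with centers $x_k$ and radii $\epsilon_k\le1$. Let $\zeta$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Set
\begin{align*}
q_k(x):=\tilde f(x)-F_k-\ip{g_k,x-x_k},\quad f(x):=\tilde f(x)-\sum_k\zeta\Bigl(\frac{x-x_k}{\epsilon_k}\Bigr)q_k(x).
\end{align*}
Near $x_k$, we have $f(x)=F_k+\ip{g_k,x-x_k}$, so $f$ is smooth. On the punctured $k$-th ball, $q_k=O(\epsilon_k^2)$, $\nabla q_k=O(\epsilon_k)$, and $\nabla^2q_k=O(1)$, uniformly in $k$. Therefore $f$ and $\nabla^2f$ are bounded.
\end{proof}

The second condition in \eqref{eq:chord} holds if one fixed coordinate of $x_{k+1}-x_k$ is always at least a fixed positive multiple of $s_k$.

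\subsection{Growing condition numbers}
\begin{proof}[Proof of Theorem \ref{thm:growth}]
Both hybrids have $\psi(1)=1$. Take $h=r=1$ and $l_k=0$, so that $\xi_k=b_k=1$ and $m_k=-1$. Define
\begin{align*}
\tau_{-1}:=1,\qquad\tau_k:=\min\{\sqrt{k+1},\sqrt{\kappa_k/6}\},\qquad\Sigma_k:=\tau_0+\dots+\tau_k .
\end{align*}
The sequence $\tau_k$ is nondecreasing and $\tau_0=1$. Let $u_0,u_1,u_2$ be the standard basis of $\real^3$, and extend it by $u_{k+3}=u_k$. In $\real\times\real\times\real^3$, set $x_0:=0$ and
\begin{align*}
\eta_k:=(\Sigma_k,\,-1,\,\tau_ku_{k+1}),\qquad g_k:=\Bigl(0,\,1,\,\frac{u_k}{\tau_{k-1}}\Bigr),\qquad\alpha_k:=\frac1{\tau_{k-1}\Sigma_k}.
\end{align*}
Then \eqref{eq:three} holds. We have $z_0=-\eta_0$ and $z_k=(-\tau_k,0,\tau_{k-1}u_k-\tau_ku_{k+1})$ for $k\ge1$. Hence $\norm{z_k}^2\le3\tau_k^2$, $1\le\norm{g_k}^2\le2$, and $\ip{g_k,z_k}=1$ for all $k$, which gives \eqref{eq:angle}.

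The first coordinate of $x_{k+1}-x_k$ is $1/\tau_{k-1}\ge(k+1)^{-1/2}$, so $\norm{x_k}\to\infty$. Moreover, $s_k\le\sqrt3/\tau_{k-1}$ and $\norm{g_{k+1}-g_k}\le2/\tau_{k-1}$, so \eqref{eq:chord} holds. For $k\ge1$ and $j:=\lfloor k/2\rfloor$, we have $\tau_{k-1}\ge\tau_j$ and $\Sigma_k\ge(j+1)\tau_j$. Hence
\begin{align*}
\alpha_k\le\frac1{(j+1)\tau_j^2}\le\frac1{(j+1)^2}+\frac6{(j+1)\kappa_j},
\end{align*}
and $\sum_k\alpha_k<\infty$. Lemmas \ref{lem:ext} and \ref{lem:run} complete the proof.
\end{proof}

\subsection{Two counterexamples on a torus}\label{sec:torus}
We treat the following two cases together. In each case, we define $l_k$ and the numbers \eqref{eq:data} for all integers $k$, and we fix a number $\lambda$ with $|\lambda|>1$.
\begin{itemize}
\item[(a)] \emph{$r=\psi(h)\notin[-\sigma,1]$ for some $h$; strong Wolfe conditions.} If $|r|>1$, take $l:=0$. If $-1\le r<-\sigma$, take
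\begin{align*}
\frac{1+r}{1-r}<l<\min\Bigl\{c_2,\frac1{1-r}\Bigr\},
\end{align*}
which is possible because $r<-\sigma$. In either case, $0\le l\le c_2$ and $0<1-(1-r)l<|r|$. With $l_k:=l$, the numbers \eqref{eq:data} are constant, and we put $\lambda:=\xi_k$.
\item[(b)] \emph{$r=\psi(h)=1$ for some $h$; Wolfe conditions.} Take $l_k:=1-2^k$ and $\lambda:=2$. Then $\xi_k=1$, $b_k=2^k$, and $m_k=(h-1)2^k-1$.
\end{itemize}
Let $e_0,e_1,e_2,e_3,e_*$ be the standard basis of $\real^5$, and let $g_k:=e_{k\bmod4}$. Put $\alpha_k:=|\lambda|^{-k}$ if $\lambda^k>0$, and $\alpha_k:=3|\lambda|^{-k}$ otherwise, so that $\alpha_k\lambda^k\in\{1,-3\}$. Define $n_k$ and $\eta_k$ by
\begin{gather}
\alpha_{k-1}(1+m_{k-1})+\alpha_k(1+n_k)+\alpha_{k+1}(1-l_{k+2})=0,\label{eq:n}\\
\eta_k:=\lambda^ke_*-g_k-l_{k+1}g_{k+1}+n_kg_{k+2}+m_kg_{k+3}.\nonumber
\end{gather}
Then \eqref{eq:three} holds. Consider $k\ge0$. In case (a), $n_k$ is bounded and the $e_*$-components cancel in $z_k=\lambda\eta_{k-1}-\eta_k$, so $z_k$ is bounded. In case (b), $\eta_k$ and $z_k$ are $O(2^k)$. In both cases, $\norm{z_k}=O(b_k)$, so that $\sup_k\theta_k<\pi/2$, and the steps $\alpha_k\eta_k$ are bounded.

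Let $x_{k+1}:=x_k+\alpha_k\eta_k$ and $F_k:=\sum_{i\ge k}\alpha_i$. Choose $x_0\perp e_*$ so that
\begin{align}\label{eq:level}
\ip{g_k,x_k}=F_k
\end{align}
for $k=0,1,2,3$; each of these equations fixes one coordinate of $x_0$. Equation \eqref{eq:n}, with $k+2$ in place of $k$, gives
\begin{align*}
\ip{g_k,x_{k+4}-x_k}&=-\alpha_k+\alpha_{k+1}m_{k+1}+\alpha_{k+2}n_{k+2}-\alpha_{k+3}l_{k+4}\\
&=F_{k+4}-F_k .
\end{align*}
Thus \eqref{eq:level} holds for all $k\ge0$. Since the steps are bounded, there is $D$ with $|\ip{e_j,x_k}|<D$ for $j=0,\dots,3$ and all $k$. Also, $\ip{e_*,x_k}\equiv k\pmod4$.

Choose a smooth periodic function $\varphi$ with $\varphi(t)=t$ on $[-D,D]$. Choose a smooth $4$-periodic function $\vartheta$ that equals $1$ near $0$ and vanishes near $1$, $2$, and $3$. Then
\begin{align*}
f(x):=\sum_{j=0}^3\vartheta(\ip{e_*,x}-j)\,\varphi(\ip{e_j,x})
\end{align*}
defines a smooth function on a flat five-dimensional torus, and $f(x)=\ip{g_k,x}$ near $x_k$. Hence $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$. By Lemma \ref{lem:run}, the method generates this sequence, and $\norm{g_k}=1$ for all $k$.

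\subsection{Two counterexamples at the endpoints}\label{sec:end}
The next two examples have $h=0$ and satisfy the strong Wolfe conditions. In each, we verify \eqref{eq:three} and the hypotheses of Lemma \ref{lem:ext}, and we show that $z_k$ is bounded. Since $g_k$ is bounded and $\ip{g_k,z_k}=b_k$ is a positive constant for $k\ge1$, it follows that $\sup_k\theta_k<\pi/2$ and $\inf_k\norm{g_k}>0$. We take $x_0:=0$.

\medskip\noindent(c) \emph{$\psi(0)=1$.} Take $l_k=0$, so that $\xi_k=b_k=1$ and $m_k=-2$. Define complex numbers by $\omega_0:=1$ and $\omega_{k+1}:=(1+\mathrm{i}/(k+1))\omega_k$. Then $1\le|\omega_k|^2\le\prod_{j\ge1}(1+j^{-2})<\infty$. In $\real^3=\real\times\mathbb{C}$, set
\begin{align*}
\eta_k:=(k+1)(1,\omega_{k+1}),\quad g_k:=\Bigl(1,-\frac{(1+\mathrm{i})\omega_k}{|\omega_k|^2}\Bigr),\quad\alpha_k:=\frac1{(k+1)^2}.
\end{align*}
For $a\in\real$ and $u\in\mathbb{C}$, we have $\ip{g_k,(a,u\omega_k)}=a-\operatorname{Re}u-\operatorname{Im}u$. The vectors $\eta_{k-1}$, $\eta_k$, and $\eta_{k+1}$ correspond to the pairs $(a,u)$ given by
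\begin{align*}
(k,k),\qquad(k+1,k+1+\mathrm{i}),\qquad\Bigl(k+2,(k+2+\mathrm{i})\Bigl(1+\frac{\mathrm{i}}{k+1}\Bigr)\Bigr).
\end{align*}
Their inner products with $g_k$ are $0$, $-1$, and $-2$, which proves \eqref{eq:three}. The vectors $z_k=-(1,(1+\mathrm{i})\omega_k)$ are bounded. The first coordinate of $x_{k+1}-x_k$ is $1/(k+1)$, while $s_k=O(1/(k+1))$ and $\norm{g_{k+1}-g_k}\le\sqrt2/(k+1)$. Thus Lemma \ref{lem:ext} applies.

\medskip\noindent(d) \emph{$\psi(0)=-\sigma$.} Take $l_k=c_2$. Since $1-(1+\sigma)c_2=\sigma$, we have $\xi_k=-1$, $b_k=1+c_2$, and $m_k=-c_2$. In $\real^2$, let $u_k:=(k+1,\sqrt{k+1})$ for $k\ge-1$, and $q_k:=(-1,\sqrt k+\sqrt{k+2})$ for $k\ge0$. Direct expansion gives
\begin{align*}
\ip{q_k,u_{k\pm1}}=\sqrt{k(k+2)},\qquad\ip{q_k,u_k}=\sqrt{k(k+2)}+\epsilon_k,
\end{align*}
where $\epsilon_k:=(\sqrt{k+2}-\sqrt{k+1})(\sqrt{k+1}-\sqrt k)\in(0,1)$. Hence
\begin{align*}
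w_k:=\frac{(1-c_2)\,q_k}{2\sqrt{k(k+2)}+\epsilon_k}\quad\text{satisfies}\quad\ip{w_k,u_k+u_{k\pm1}}=1-c_2 .
\end{align*}
In $\real^3=\real\times\real^2$, set
\begin{align*}
\eta_k:=(-1,\,(-1)^ku_k),\qquad g_k:=(1-\ip{w_k,u_k},\,-(-1)^kw_k).
\end{align*}
Then $\ip{g_k,\eta_k}=-1$ and $\ip{g_k,\eta_{k\pm1}}=-c_2$, which proves \eqref{eq:three}. The vectors $z_k=(2,-(-1)^k(u_k-u_{k-1}))$, $k\ge1$, are bounded. Furthermore, $g_k=((1+c_2)/2,0,0)+O((k+1)^{-1/2})$.

The directions now alternate, so we alternate longer and shorter steps. Let $X_k:=\sqrt k$ for even $k$ and $X_k:=\sqrt{k+2}$ for odd $k$. The numbers $X_k^2=0,3,2,5,4,\dots$ are distinct integers, and $X_{k+1}-X_k$ has the sign $(-1)^k$. With $\alpha_k:=|X_{k+1}-X_k|/(k+1)$, the second coordinate of $x_k$ is $X_k$. The length $s_k$ lies between two positive multiples of $(k+1)^{-1/2}$. Thus $\norm{x_k}\to\infty$, $\sum_k\alpha_k<\infty$, and the first condition in \eqref{eq:chord} holds. For $j<k$, we have $|X_k^2-X_j^2|\ge\max\{1,k-j-2\}\ge(k-j)/3$. Therefore
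\begin{align*}
\norm{x_k-x_j}\ge\frac{k-j}{6\sqrt{k+2}},\qquad\text{while}\qquad\sum_{i=j}^{k-1}\frac1{\sqrt{i+1}}\le\frac{2(k-j)}{\sqrt k}.
\end{align*}
This proves the second condition in \eqref{eq:chord}, and Lemma \ref{lem:ext} applies.

\subsection{Characterization of the convergent rules}
\begin{proof}[Proof of Theorem \ref{thm:rules}]
If the conditions in (i) fail, then one of the cases (a), (c), and (d) of Sections \ref{sec:torus} and \ref{sec:end} occurs. If the conditions in (ii) fail, then one of (a), (b), and (d) occurs. All four examples satisfy Assumptions \ref{as:1} and \ref{as:2}, and strong Wolfe steps are Wolfe steps. This proves necessity.

Under the conditions in (i), the continuity of $\psi$ at $0$ gives (H1) for all sufficiently small $\delta$. The strong Wolfe conditions give (H2), so Theorem \ref{thm:main} applies with a constant $\kappa_k$.

Under the conditions in (ii), (H1) again holds for all sufficiently small $\delta$, and Lemma \ref{lem:rec} gives descent. Assume that $\inf_k\norm{g_k}>0$. Then $\{h_k\}$ is bounded by \eqref{eq:h}, and the continuity of $\psi$ gives $\sup_kr_k<1$. Hence (H2) holds for small $\delta$, and Theorem \ref{thm:main} yields a contradiction.
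\end{proof}

\section{Conclusion and Future Work}\label{sec:conclude}
We extended the convergence theorem of Sakai and Iiduka to variable preconditioning. Without a preconditioner, that theorem gives the same guarantee for the DY method as for its hybrids with the HS method. With one, their guarantees differ: the DY method tolerates angles of order about $k^{-1/2}$, while the hybrids tolerate condition numbers of order $\log k$. We obtained the exact threshold in both cases and characterized the convergent hybridization rules.

The examples for Theorem \ref{thm:growth} and for cases (c) and (d) have unbounded iterates. We do not know whether the corresponding conditions remain necessary when only smooth functions on compact manifolds are considered. The results here are worst-case statements, and a numerical comparison of the rules with practical preconditioners remains to be done.

\end{document}
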